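\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\renewcommand{\O}{\mathsf O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ass}[1]{\par\smallskip\noindent\textbf{Assumption (#1).}}
\numberwithin{equation}{section}

\begin{document}
\title{Higher order orientation and\\ regression without elicitability}
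\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An identification function for a vector-valued statistical functional is called oriented if its expectation at any wrong forecast makes an acute angle with the forecast error. Fissler and Ziegel asked which identifiable functionals have such a function. We give a necessary and sufficient condition under their richness assumption, and we show that neither of orientability and elicitability implies the other. In particular, the pair (Value at Risk, Expected Shortfall) is not orientable on its natural domain. Our main result is that, for regular functionals, the obstruction disappears in higher order. Suppose that a bounded functional on a convex class has a uniformly square-integrable identification function whose expectation is uniformly smooth and non-degenerate. Then the functional becomes orientable once finitely many monomials in its own components are added. As a consequence, sequential regression and forecast selection for it reduce to online least squares, with an oracle inequality, whether or not it is elicitable. For weakly continuous functionals on weakly compact convex classes, an approximate form of this reduction exists if and only if the level sets are convex.
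\end{abstract}

\section{Introduction}

A point forecast for an uncertain quantity $Y$ reports one feature $T(F)\in\R^k$ of its distribution $F$, such as a mean, a pair of risk measures or the solution of a system of moment equations. To fit a model for this feature, or to choose among several forecasters, one usually minimizes an average score. This presupposes that $T$ is \emph{elicitable}, meaning that $T(F)$ is the only minimizer of some expected score \citep{Osband1985,Lambert2008,Gneiting2011}. Many functionals of interest are merely known to be \emph{identifiable}: $T(F)$ is the only root of $x\mapsto\E_F[V(x,Y)]$ for some function $V$.

For $k=1$ the distinction hardly matters. \citet{Steinwart2014} proved, under continuity and non-degeneracy conditions, that three properties coincide: elicitability, convexity of the level sets, and the existence of an \emph{oriented} identification function, whose expectation has the sign of $x-T(F)$. For $k>1$, \citet{FZ2016} developed the theory of elicitability and showed that adding a component can remove an obstruction, as Value at Risk does for Expected Shortfall. They also extended the notion of orientation to vectors. They asked when an identifiable functional has an oriented identification function, expecting the answer to bear on the construction of scoring functions, and they asked what can be deduced from convex level sets in higher dimensions.

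Elicitability has since proved to be much more restrictive than identifiability. Pairs of systemic risk measures \citep{FisslerHoga2024} and certain barycenters \citep{Navas2026} are identifiable but have no smooth strictly consistent score. For central moments, the gap between the dimensions needed for identification and for identifiable elicitation is unbounded \citep{Jia2026}. Nor does an identification function immediately provide a regression method, since the usual estimating equations can have false roots \citep{DominguezLobato2004}. An oriented one excludes such roots in linear models. To our knowledge, the question of its existence has remained open. The closest work is that of \citet{FZ2019} on scores that increase along rays from the true value, which includes examples for Value at Risk and Expected Shortfall on restricted domains.

We answer the question in Theorem \ref{thm:criterion}, under a richness assumption, and find that orientability and elicitability are logically independent. We then prove that every \emph{regular} identifiable functional is part of an orientable one (Theorem \ref{thm:main}). Regularity consists of a convex class of distributions, a bounded range, and uniform moment, smoothness and non-degeneracy conditions. The added components are monomials in $T$, so nothing besides $T$ has to be modelled or reported. For smooth functionals of full rank on a finite observation domain, this restores on compact classes the equivalence between convex level sets and orientation (Corollary \ref{cor:smooth}).

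The quantitative form of this result turns any online least squares algorithm into a forecasting method for $T$. Its cumulative squared error is at most the regret of the algorithm plus a constant multiple of the error of the model (Theorem \ref{thm:ls}). For a regular functional with bounded $V$, one can therefore select the best of $J$ forecasters up to a constant factor and an additive term of order $\log J$. One can also fit linear models at the parametric rate, up to a logarithm. Neither task requires a scoring function. Without smoothness, but for continuous functionals on compact convex classes, convex level sets are exactly what is needed for an approximate version (Theorem \ref{thm:converse}).

Several ingredients have a history. Orientation is the classical drift condition of stochastic approximation \citep{Gladyshev1965}, and its use in regression follows \citet{Kakade2011} and \citet{JuditskyNemirovski2019}, where it comes from an assumed monotonicity. Replacing a point by the moments of a measure is the idea behind the relaxations of \citet{Lasserre2001}. Other ways to learn without a loss function include tournaments of tests \citep{Birge2006,XieJiang2021} and multicalibration \citep{NoarovRoth2023,Lu2026}. What is new here is that a finite-dimensional drift condition can be derived from identifiability and regularity alone.

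Section \ref{sec:basic} treats orientation in the original dimension and Section \ref{sec:main} contains the main theorem. Section \ref{sec:regression} applies it to regression, and Section \ref{sec:risk} concerns risk measures. A discussion follows in Section \ref{sec:discussion}. The proofs are collected in Section \ref{sec:proofs}.

\section{Properties of orientation}\label{sec:basic}

\subsection{Notation and definitions}

Let $\F$ be a class of distributions on an observation domain $\O\subseteq\R^d$, and let $T\colon\F\to\A$ be a functional with values in an action domain $\A\subseteq\R^k$. Functions $g(x,y)$ are assumed to be $F$-integrable in $y$ for every $F\in\F$, and we write $\bar g(x,F)=\int g(x,y)\diff F(y)$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|$.

A function $S\colon\A\times\O\to\R$ is \emph{strictly consistent} for $T$ if $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ for all $F\in\F$. In that case $T$ is \emph{elicitable}. A function $V\colon\A\times\O\to\R^l$ is an \emph{identification function} for $T$ if $\bar V(T(F),F)=0$ for all $F\in\F$. It is \emph{strict} if $\bar V(\cdot,F)$ has no other zero. We allow $l\ne k$.

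\begin{defn}[Orientability]
An identification function $W\colon\A\times\O\to\R^k$ for $T$ is \emph{oriented} if
\[
(x-T(F))^\top\bar W(x,F)>0\qquad\text{for all }F\in\F\text{ and }x\in\A\setminus\{T(F)\}.
\]
If such a function exists, $T$ is \emph{orientable} on $\A$.
\end{defn}

An oriented identification function is strict. The definition agrees with the one in Section 2.1 of the arXiv version of \citet{FZ2016}, where the question of existence is posed.

\subsection{Basic results}

For convex $\F$, the richness assumption of \citet{FZ2016} takes the following form at a point $x\in\A$.

\ass{V1} The origin is an interior point of $\{\bar V(x,F)\colon F\in\F\}$.

\smallskip
The first lemma is essentially due to \citet{DFZ2024}. We include its short proof.

\begin{lem}\label{lem:factor}
Let $\F$ be convex and let $V$ be a strict identification function satisfying (V1) at $x$. If $W\colon\O\to\R^N$ has expectation zero under all $F\in T^{-1}(\{x\})$, then there is a matrix $h$ with $\bar W(F)=h\bar V(x,F)$ for all $F\in\F$.
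\end{lem}

A finitely supported probability measure $\pi$ on $\F$ describes an ideal forecaster. First $F$ is drawn from $\pi$, then $X=T(F)$ is issued, and then $Y$ is drawn from $F$. Put
\[
\Gamma_x(\pi)=\E\big[V(x,Y)(x-X)^\top\big]=\sum_F\pi(F)\,\bar V(x,F)\,(x-T(F))^\top .
\]
This is the matrix one examines when testing the constant forecast $x$ with the instrument $x-X$.

\begin{thm}\label{thm:criterion}
Let $\F$ be convex and let $V$ be a strict identification function for $T$ satisfying (V1) at every $x\in\A$. Then $T$ is orientable on $\A$ if and only if
\begin{equation}\label{eq:criterion}
\inf_{\pi\colon\pi(F_0)>0}\frac{\|\Gamma_x(\pi)\|}{\pi(F_0)}>0
\end{equation}
for all $F_0\in\F$ and $x\in\A\setminus\{T(F_0)\}$.
\end{thm}

\begin{rem}
Suppose that the ideal forecast is $\Theta_0Z$ for a covariate vector $Z$. If $W$ is oriented, the normal equations $\E[W(\Theta Z,Y)Z^\top]=0$ force $\Theta Z=\Theta_0Z$ almost surely, as one sees by pairing them with $\Theta-\Theta_0$. In the other direction, suppose that $\Gamma_x(\pi)=0$ although $X$ is not almost surely equal to $x$. The model $x+\Theta(X-x)$ is correct for $\Theta=I$. By Lemma \ref{lem:factor}, its normal equations have the false root $\Theta=0$ for \emph{every} identification function.
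\end{rem}

A single family of examples separates the notions introduced so far. Let an observation be a pair $y=(M,b)$ with $b\in\R^2$ and
\begin{equation}\label{eq:market}
M=\begin{pmatrix}m_1&m_2\\-m_3&m_4\end{pmatrix},\qquad m_1,\dots,m_4>0.
\end{equation}
The functional $T(F)=\E_F[M]^{-1}\E_F[b]$ has the strict identification function $V(x,y)=Mx-b$. It is the point where a decreasing line meets an increasing one, as in a linear model of demand and supply.

\begin{prop}\label{prop:market}
For $\kappa>1$, let $\F_\kappa$ consist of all distributions of $(M,b)$ with $m_1,\dots,m_4\in[1,\kappa]$ and $b\in[-1,1]^2$, and let $\A\supseteq T(\F_\kappa)$.
\begin{enumerate}
\item[(i)] The functional $T$ is not elicitable on $\F_\kappa$.
\item[(ii)] On $\F_\kappa$, it is orientable if and only if $\kappa<5+4\sqrt2$.
\item[(iii)] On the class of all finitely supported distributions of $(M,b)$ subject only to \eqref{eq:market}, there is no injective map $\psi\colon\R^2\to\R^N$, for any $N$, such that $\psi\circ T$ is orientable.
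\end{enumerate}
\end{prop}

Thus orientability does not imply elicitability. The failure of the reverse implication is shown in Theorem \ref{thm:es}.

\section{Higher order orientation}\label{sec:main}

By Proposition \ref{prop:market} (iii), a general positive result needs some uniformity. Let $\A\subset\R^k$ be a compact box and let $V\colon\A\times\O\to\R^l$ be a measurable identification function for $T$. We use three assumptions.

\ass{R1} The integrals $\int|V(x,y)|^2\diff F(y)$ are bounded over $x\in\A$ and $F\in\F$.

\ass{R2} There is a $c>0$ such that $|\bar V(x,F)|\ge c\,|x-T(F)|$ for all $x\in\A$ and $F\in\F$.

\ass{R3} The functions $\bar V(\cdot,F)$, $F\in\F$, are continuously differentiable on $\A$, and their derivatives are uniformly bounded and uniformly equicontinuous.

\begin{defn}[Regularity]
The functional $T$ is \emph{regular} if $\F$ is convex, the closure of $T(\F)$ lies in the interior of $\A$, and some measurable identification function $V$ satisfies (R1)--(R3).
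\end{defn}

Only $\bar V$ has to be smooth, so quantile-type functionals are covered; see Section \ref{sec:risk}. No symmetry, monotonicity or triangular structure is imposed on the derivative of $\bar V$. The functional of Proposition \ref{prop:market} is regular on each $\F_\kappa$ for a large enough box, because $\det M\ge2$.

For $m\ge1$ define the \emph{lift}
\[
\ph=\ph_m\colon\A\to\R^N,\qquad \ph(t)=\big(c_\beta t^\beta\big)_{1\le|\beta|\le m},
\]
where $\beta$ runs through multi-indices. The first $k$ coordinates are $t_1,\dots,t_k$. The remaining weights $c_\beta>0$ are fixed so small that every $\ph_m$ is $2$-Lipschitz on $\A$. Let $K$ be the convex hull of $\ph(\A)$. For $\xi\in\R^N$, let $\hat x(\xi)\in\A$ consist of the first $k$ coordinates of the point of $K$ nearest to $\xi$, and put
\[
r(\xi)=|\xi-\ph(\hat x(\xi))|.
\]
Both maps are continuous, and $r$ vanishes exactly on $\ph(\A)$.

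\begin{thm}[Higher order orientation]\label{thm:main}
Let $T$ be regular. Then the following hold for all sufficiently large $m$.
\begin{enumerate}
\item[(i)] The functional $\ph\circ T$ is orientable on all of $\R^N$. The oriented identification function $W$ can be chosen such that $\bar W(\cdot,F)$ is continuous for every $F\in\F$.
\item[(ii)] There are a constant $C$ and a measurable $U\colon\R^N\times\O\to\R^N$ such that
\begin{equation}\label{eq:drift}
(\xi-\ph(z))^\top\bar U(\xi,F)\ \ge\ r(\xi)+|\hat x(\xi)-z|^2-C\,|z-T(F)|^2
\end{equation}
for all $\xi\in\R^N$, $z\in\A$ and $F\in\F$. The second moments of $U(\xi,\cdot)$ are bounded uniformly in $\xi$ and $F$, and $U$ is bounded if $V$ is.
\end{enumerate}
\end{thm}

The function $U$ gives a quadratic lower bound, but unlike $W$ it need not have expectation zero at the true value. The idea behind it is as follows. A point $\xi\in K$ is the moment vector of a distribution $\mu$ of candidate forecasts, with some mean $x$ and variance $\sigma^2$. By (R2), the functions $\bar V(\cdot,F)$ form a convex set at distance at least $c\sigma$ from the origin of $L^2(\mu)$. The element $g$ of least norm in its closure therefore has a positive inner product with all of them whenever $\sigma>0$. We charge the candidate $t$ the amount
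\begin{equation}\label{eq:idea}
g(t)^\top V(t,y)-\lambda|t-x|^2
\end{equation}
for a small $\lambda>0$. The first term has expectation zero at the true value, and its $\mu$-average is at least $c^2\sigma^2$. The second term uses part of this margin to favor the true value when it is far from $x$. The vector $U$ lists the coefficients of a polynomial approximation to \eqref{eq:idea}. That approximation is made exact at $x$, so its error is absorbed by the quadratic terms and one fixed degree suffices.

\begin{rem}
If $V$ is a polynomial of degree $j\ge1$ in $x$, the proof gives (ii) with $m=2j$. For the functional of Proposition \ref{prop:market} this is $m=2$, so three components are added, whatever the value of $\kappa$.
\end{rem}

Theorem \ref{thm:main} yields a counterpart, in any dimension, of the equivalence between convex level sets and orientation in \citet{Steinwart2014}.

\begin{cor}\label{cor:smooth}
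Let $\O$ be finite and let $\mathcal G$ be a convex set of probability vectors that is open in the affine hull of the simplex. Let $T\colon\mathcal G\to\R^k$ be twice continuously differentiable with derivative of rank $k$ everywhere. Then $T$ has convex level sets if and only if, on every compact convex class $\F\subset\mathcal G$, some lift $\ph_m\circ T$ is orientable on $\R^N$.
\end{cor}

\section{Regression and forecast selection}\label{sec:regression}

Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal H_i)$. Assume that the conditional distribution $F_i$ of $Y_i$ given $\mathcal H_{i-1}$ belongs to $\F$, and write $t_i=T(F_i)$. Nothing else is assumed about the process. In particular, all other features of $F_i$ may change arbitrarily within $\F$. Forecasts and covariates with index $i$ are $\mathcal H_{i-1}$-measurable. The error of a sequence $z=(z_i)$ of forecasts in $\A$ is
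\[
L_n(z)=\sum_{i=1}^n|z_i-t_i|^2.
\]
It is not observable, since the $t_i$ are not.

Take any algorithm for online least squares with responses in $\R^N$. When it predicts $\xi_i$, we issue the forecast $x_i=\hat x(\xi_i)$. After observing $Y_i$, we pass it the response
\[
\tilde Y_i=\ph(x_i)-3\,U(\xi_i,Y_i).
\]
These responses are bounded if $V$ is. The regret of the algorithm with respect to $z$ is the observable quantity
\[
R_n(z)=\sum_{i=1}^n\Big(|\xi_i-\tilde Y_i|^2-|\ph(z_i)-\tilde Y_i|^2\Big).
\]

\begin{thm}[Reduction to least squares]\label{thm:ls}
Let $T$ be regular, let $\ph$, $U$ and $C$ be as in Theorem \ref{thm:main} (ii), and let the $\xi_i$ be square-integrable. Then, for every sequence $z$ of forecasts in $\A$,
\[
\E L_n(x)\ \le\ \E R_n(z)+(6C+2)\,\E L_n(z).
\]
\end{thm}

Worst-case regret bounds for least squares thus become oracle inequalities for $T$. We record two instances, in which $C'$ depends only on $\F$, $\A$, $V$ and the lift.

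\begin{cor}\label{cor:rates}
Let $T$ be regular and let $m$ be as in Theorem \ref{thm:main} (ii).
\begin{enumerate}
\item[(i)] Suppose that $V$ is bounded. Any $J\ge2$ forecast sequences $z^1,\dots,z^J$ in $\A$ can be combined sequentially into forecasts $x$ with
\[
\E L_n(x)\le C'\Big(\min_j\E L_n(z^j)+\log J\Big).
\]
The same bound holds for $\E L_n(z^{\hat\jmath})$, where $\hat\jmath$ minimizes $\sum_i|z_i^j-x_i|^2$.
\item[(ii)] Let $w_1,\dots,w_n$ be covariates in the unit ball of $\R^p$ and let $B\ge1$. There is a forecasting rule such that, for all $\Theta\in\R^{k\times p}$ with $\|\Theta\|\le B$ and $\Theta w_i\in\A$ for all $i$ almost surely,
\[
\E L_n(x)\le C'\big(\E L_n(\Theta w)+B^m\sqrt n\,\big).
\]
It needs $n$ evaluations of $U$ and $\hat x$, and $O(n^2p)$ further arithmetic operations. If $V$ is bounded, a second rule achieves this bound with $B^{2m}+p^m\log(1+n)$ in place of $B^m\sqrt n$.
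\end{enumerate}
\end{cor}

Convex level sets are necessary for elicitability \citep{Osband1985}, and by Proposition \ref{prop:market} (i) they are not sufficient. The next result shows what they do characterize. It assumes neither smoothness nor identifiability.

\begin{thm}\label{thm:converse}
Let $\F$ be convex and compact in the topology of weak convergence, let $T$ be continuous in this topology, and let $\A$ be a compact box containing $T(\F)$. The following are equivalent.
\begin{enumerate}
\item[(i)] The level sets of $T$ are convex.
\item[(ii)] For every $\eps>0$ there are $m$, $C$ and a bounded measurable $U$ such that, for all $\xi\in\R^N$, $z\in\A$ and $F\in\F$,
\[
(\xi-\ph(z))^\top\bar U(\xi,F)\ge|\hat x(\xi)-z|^2-C|z-T(F)|^2-\eps.
\]
\item[(iii)] For every $\eps>0$ there are an $n$ and a rule, based on past observations and on the past and present forecasts of two forecasters, such that $\E L_n(x)\le\eps n$ whenever $\E L_n(z^1)=0$ or $\E L_n(z^2)=0$.
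\end{enumerate}
Under (ii), the inequality of Theorem \ref{thm:ls} holds with $6\eps n$ added on the right.
\end{thm}

\section{Value at Risk and Expected Shortfall}\label{sec:risk}

Fix $\alpha\in(0,1)$. Let $\VaR_\alpha(F)$ be the $\alpha$-quantile of $F$ and let $\ES_\alpha(F)=\alpha^{-1}\int_0^\alpha\VaR_u(F)\diff u$. Let $\F$ be the class of distributions on $\R$ with finite mean and a continuous, strictly positive density. The pair $T=(\VaR_\alpha,\ES_\alpha)$ maps $\F$ onto $\A_0=\{x\in\R^2\colon x_2<x_1\}$ and is elicitable \citep{FZ2016}. We can determine exactly where it is orientable.

\begin{thm}\label{thm:es}
Let $\A\subseteq\A_0$ be open and non-empty. The restriction of $T$ to $T^{-1}(\A)$ is orientable on $\A$ if and only if
\begin{equation}\label{eq:es}
\sup_{x\in\A}\ \min\{x_2,\ x_1-x_2\}<\infty.
\end{equation}
In particular, $T$ is not orientable on $\A_0$. Moreover, there is no strictly consistent scoring function on $\A_0$ whose expectations $\bar S(\cdot,F)$ are all continuously differentiable and non-decreasing along rays from $T(F)$.
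\end{thm}

Condition \eqref{eq:es} holds if Expected Shortfall is known to be negative, or if its distance from Value at Risk is bounded.

The results of Sections \ref{sec:main} and \ref{sec:regression} also apply to systemic risk measures. Consider the pair formed by $t_1=\VaR_\alpha(Y_1)$ and the Marginal Expected Shortfall $t_2=\E[Y_2\mid Y_1\le t_1]$, whose lack of elicitability is studied by \citet{FisslerHoga2024}. It is identified by
\[
V(x,y)=\big(\one\{y_1\le x_1\}-\alpha,\ x_2-\alpha^{-1}y_2\one\{y_1\le x_1\}\big)^\top.
\]
Let $t_1$ lie in a fixed compact interval and let $\E Y_2^2$ be bounded. On a neighborhood of that interval, let the density $f$ of $Y_1$ be bounded away from zero, and let $f(s)$ and $f(s)\E[Y_2\mid Y_1=s]$ be bounded and Lipschitz, all with fixed constants. These conditions define a convex class satisfying (R1) and (R3). Assumption (R2) follows from the bounds $|\bar V_1|\ge c_1|x_1-t_1|$ and $|\bar V_2|\ge|x_2-t_2|-c_2|x_1-t_1|$. Hence the pair is regular, and $V$ is bounded if $Y_2$ is.

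\section{Discussion}\label{sec:discussion}

A strictly consistent score serves two purposes. It rewards honest reports, and it allows models to be fitted and selected. For regular functionals, we have seen that the second purpose can be served without a score. The function $U$ depends on the current state of the learner, and we make no claim that it provides incentives to a strategic forecaster.

Our construction uses the class $\F$ and not only the function $V$. The degree $m$ and the constants depend on the quantities in (R1)--(R3) and may be large. The cost of evaluating $U$ does not involve the sample size or the number of covariates, but we have not bounded it in terms of $k$. The oracle inequalities have a leading constant larger than one, so they do not rank two wrong forecasts of similar quality.

In analogy with the elicitability order of \citet{FZ2016}, one may ask for the least $N$ such that $\psi\circ T$ is orientable for some injective map $\psi$ into $\R^N$. This number is finite for regular functionals and can be infinite for identifiable ones. We do not know whether, in the regular case, it is bounded by a function of $k$.

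\section{Proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma \ref{lem:factor}}

The set $D=\{(\bar V(x,F),\bar W(F))\colon F\in\F\}$ is convex. Linear maps take relative interiors of convex sets onto relative interiors, so by (V1) some relative interior point of $D$ has first component zero. By strictness and the hypothesis on $W$, this point is $(0,0)$. If $(0,w)$ lies in the linear span of $D$, then $(0,\eps w)\in D$ for small $\eps>0$, and hence $w=0$. The span of $D$ is therefore the graph of a linear map. \qed

\subsubsection*{Proof of Theorem \ref{thm:criterion}}

Fix $x$ and put $G_F=\bar V(x,F)(x-T(F))^\top$, so that $\tr(hG_F)=(x-T(F))^\top h\bar V(x,F)$. If $W$ is oriented, write $\bar W(x,\cdot)=h\bar V(x,\cdot)$ by Lemma \ref{lem:factor}. Then
\[
\|h\|\,\|\Gamma_x(\pi)\|\ge\tr(h\Gamma_x(\pi))\ge\pi(F_0)\tr(hG_{F_0}),
\]
and the last trace is positive. This gives \eqref{eq:criterion}.

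Conversely, let $D$ be the closed convex cone generated by the matrices $G_F$. Condition \eqref{eq:criterion} implies that $-G_{F_0}\notin D$ whenever $T(F_0)\ne x$. Choose $h(x)$ in the relative interior of the dual cone $D^*=\{h\colon\tr(hG)\ge0\text{ for all }G\in D\}$. Suppose that $\tr(h(x)G_{F_0})=0$. Then the non-negative linear function $h\mapsto\tr(hG_{F_0})$ vanishes on all of $D^*$, so $-G_{F_0}\in D^{**}=D$ and $T(F_0)=x$. Thus $h(x)V(x,y)$ is oriented. \qed

\subsubsection*{Proof of Proposition \ref{prop:market}}

(i) Suppose that $S$ is strictly consistent. Choose a six-dimensional simplex of observations with a point $(M_0,0)$ in its interior. For $(M,b)$ in the simplex, let $F_{M,b}$ be the distribution on the vertices with mean $(M,b)$. Then $\bar S(x,F_{M,b})$ is affine in $(M,b)$. Let $\beta(x)\in\R^2$ be the coefficient of $b$.

The function $H(M,b)=\min_x\bar S(x,F_{M,b})$ is concave, and $\beta(x)$ is a supergradient of $H(M,\cdot)$ at $Mx$. For $M$ near $M_0$, the field $M^\top\beta(x)$ is therefore almost everywhere the gradient of the Lipschitz function $x\mapsto H(M,Mx)$ on a small ball around $0$. Its distributional curl vanishes for all these $M$, and by linearity for all $M\in\R^{2\times2}$. Hence $\beta$ is almost everywhere constant on the ball, and $H(M_0,\cdot)$ is affine near $0$. The affine function $b\mapsto\bar S(0,F_{M_0,b})$ dominates $H(M_0,\cdot)$ and agrees with it at $0$, so the two agree near $0$. This contradicts strict consistency.

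(ii) Let $\mathcal M$ be the set of matrices \eqref{eq:market} with all $m_j\in[1,\kappa]$. We have $\bar V(x,F)=\E_F[M](x-T(F))$. Assumption (V1) holds at $x=0$, and every $M\in\mathcal M$ occurs together with every small value of $T(F)$. By Lemma \ref{lem:factor}, $T$ is orientable if and only if some matrix $G$ satisfies
\begin{equation}\label{eq:G}
(Gw)^\top Mw>0\qquad\text{for all }w\ne0,\ M\in\mathcal M.
\end{equation}
Let $R\in\mathcal M$ have all $m_j=1$. It is a multiple of a rotation by $45$ degrees. If $D$ is a signed permutation matrix, then so is $E=RDR^{-1}$. The map $M\mapsto EMD^{-1}$ permutes the entries up to sign and fixes $R$, so it preserves $\mathcal M$. Consequently, if $G$ satisfies \eqref{eq:G}, then so does $E^{-1}GD=RD^{-1}(R^{-1}G)D$. The average of these matrices over the eight choices of $D$ is a multiple of $R$, and the choice $M=R$ shows that the multiple is positive.

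It remains to test $G=R$, and by symmetry we may assume $w_1\ge w_2\ge0$. The minimum of $(Rw)^\top Mw$ over $\mathcal M$ is then
\[
(w_1+w_2)^2+(w_1-w_2)(w_1-\kappa w_2)=2w_1^2-(\kappa-1)w_1w_2+(\kappa+1)w_2^2.
\]
This form is positive definite if $(\kappa-1)^2<8(\kappa+1)$, that is, if $\kappa<5+4\sqrt2$. Otherwise it is non-positive at the admissible point $w=(\kappa-1,4)$.

(iii) Here (V1) holds at every $x\in\R^2$. If $W$ is oriented for $\psi\circ T$, then $\bar W(\psi(x),\cdot)=h(x)\bar V(x,\cdot)$ by Lemma \ref{lem:factor}. The vector $g(x,t)=h(x)^\top(\psi(x)-\psi(t))\in\R^2$ satisfies $g(x,t)^\top Mw>0$ for $w=x-t\ne0$ and all $M$ as in \eqref{eq:market}. If $w_1w_2>0$, the second coordinate of $Mw$ takes all real values while the first is held fixed. In this case $g_2=0$ and $g_1\ne0$. In the same way, $g_1=0$ if $w_1w_2<0$.

Take $t^j=(j,-j)$ and $x^i=t^i+(\frac12,\frac12)$ for $1\le i,j\le N+2$. The matrix $(g_1(x^i,t^j))$ is diagonal and invertible. By the definition of $g$, its rank is at most $N+1$, a contradiction. \qed

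\subsubsection*{Proof of Theorem \ref{thm:main}}

Rescale $V$ so that $c=1$ in (R2), and let $L\ge1$ be a common Lipschitz constant of the functions $\bar V(\cdot,F)$. For a polynomial $Q$ of degree at most $m$, define $[Q]\in\R^N$ by $Q(t)=Q(0)+[Q]^\top\ph(t)$. If $\mu$ is a probability measure on $\A$ and $\xi=\int\ph\diff\mu$, then
\begin{equation}\label{eq:pair}
(\xi-\ph(z))^\top[Q]=\int Q\diff\mu-Q(z).
\end{equation}
We prove (ii) in Steps 1--3 and (i) in Steps 4 and 5.

\emph{Step 1: Polynomial approximation.} Put $\eps=1/(100L)$. Let $B(t,y)=\sum_jb_j(t)V(x^j,y)$ be the tensor product Bernstein polynomial of $V(\cdot,y)$ on a regular grid $(x^j)$ in $\A$. Each partial derivative of $\bar B(\cdot,F)$ at $t$ is an average of difference quotients of $\bar V(\cdot,F)$. Its weights concentrate at $t$, uniformly in $t$, as the grid is refined. By (R3), we can fix the grid so that $\bar B(\cdot,F)-\bar V(\cdot,F)$ is $\eps$-Lipschitz for all $F$. For $x\in\A$ put
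\[
P_x(t,y)=V(x,y)+B(t,y)-B(x,y).
\]
Then $\bar P_x(\cdot,F)$ is $2L$-Lipschitz on $\A$, and
\begin{equation}\label{eq:approx}
|\bar P_x(t,F)-\bar V(t,F)|\le\eps|t-x|.
\end{equation}
Let $m\ge2$ be at least twice the degree of the polynomials $b_j$. If $V$ is itself a polynomial in its first argument, we may take $B=V$, written by interpolation in terms of finitely many values.

\emph{Step 2: Points of $K$.} Let $\xi=\int\ph\diff\mu\in K$. Then $x=\hat x(\xi)$ is the mean of $\mu$. Put $\sigma^2=\int|t-x|^2\diff\mu(t)$ and write $\|\cdot\|_\mu$ for the seminorm of $L^2(\mu)$. Let $\mathcal P$ be the closure of $\{\bar P_x(\cdot,F)\colon F\in\F\}$. This is a compact convex set in a finite-dimensional space of polynomials, and it is bounded uniformly in $x$. By (R2) and \eqref{eq:approx},
\[
\|\bar P_x(\cdot,F)\|_\mu\ge\Big(\int|t-T(F)|^2\diff\mu(t)\Big)^{1/2}-\eps\sigma\ge\frac\sigma2.
\]
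Let $g$ minimize $\|\cdot\|_\mu$ over $\mathcal P$ and put $\gamma=\|g\|_\mu$. Then $\gamma\ge\sigma/2$, and the convexity of $\mathcal P$ gives
\begin{equation}\label{eq:proj}
\int g(t)^\top\bar P_x(t,F)\diff\mu(t)\ge\gamma^2\qquad\text{for all }F\in\F.
\end{equation}
Define
\[
Q(t,y)=g(t)^\top P_x(t,y)-\tfrac18|t-x|^2.
\]
Fix $z$ and $F$, and abbreviate $a=|z-x|$, $e=|z-T(F)|$ and $s=\gamma+a$. Since $g$ is $2L$-Lipschitz, $|g(x)|\le\gamma+2L\sigma\le5L\gamma$, and so $|g(z)|\le5Ls$. By \eqref{eq:approx}, $|\bar P_x(z,F)|\le Le+\eps a$. Together with \eqref{eq:proj}, this yields
\begin{align*}
\int\bar Q(t,F)\diff\mu(t)-\bar Q(z,F)
&\ge\gamma^2-\frac{\sigma^2}8+\frac{a^2}8-5Ls(Le+\eps a)\\
&\ge\frac{s^2}{10}-\frac{s^2}{20}-5L^2se\ \ge\ \frac{s^2}{40}-250L^4e^2.
\end{align*}
In the second line we used $\sigma\le2\gamma$ and $\gamma^2/2+a^2/8\ge s^2/10$.

Now $s^2\ge\sigma^2/4+a^2$. Taylor's formula at the mean $x$ gives $r(\xi)\le C_\ph\sigma^2$, with $C_\ph$ depending only on $\ph$. Put $U_\xi(y)=\max\{40,320C_\ph\}\,[Q(\cdot,y)]$. By \eqref{eq:pair},
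\begin{equation}\label{eq:slack}
(\xi-\ph(z))^\top\bar U_\xi(F)\ge2r(\xi)+|\hat x(\xi)-z|^2-C|z-T(F)|^2
\end{equation}
with $C$ independent of $\xi$, $z$ and $F$. Moreover, $|U_\xi(y)|$ is at most a fixed multiple of $1+|V(x,y)|+\sum_j|V(x^j,y)|$. So the second moments of $U_\xi$ are uniformly bounded, and the functions $U_\xi$ are uniformly bounded if $V$ is bounded.

\emph{Step 3: Extension and patching.} Let $b$ bound $|\bar U_\xi(F)|$ over $\xi\in K$ and $F\in\F$. For $\xi\notin K$, write $\xi=\zeta+\rho\nu$, where $\zeta$ is the nearest point of $K$, $\rho>0$ and $|\nu|=1$. Put $U_\xi=U_\zeta+(b+2)\nu$. Since $(\zeta-\ph(z))^\top\nu\ge0$,
\[
(\xi-\ph(z))^\top\bar U_\xi(F)\ge(\zeta-\ph(z))^\top\bar U_\zeta(F)+2\rho.
\]
As $\hat x(\xi)=\hat x(\zeta)$ and $r(\xi)\le r(\zeta)+\rho$, inequality \eqref{eq:slack} now holds on all of $\R^N$.

If $\xi_0\notin\ph(\A)$, then $r(\xi_0)>0$. Since $\bar U_{\xi_0}$ and $\A$ are bounded, \eqref{eq:slack} shows that the fixed function $U_{\xi_0}$ satisfies \eqref{eq:drift} for all $z$ and $F$ and all $\xi$ in a neighborhood of $\xi_0$. Take a countable, locally finite, continuous partition of unity $(\chi_j)$ on $\R^N\setminus\ph(\A)$, subordinate to such neighborhoods of points $\xi_j$. On this set define $U(\xi,y)=\sum_j\chi_j(\xi)U_{\xi_j}(y)$. For $\xi=\ph(x)$ define $U(\xi,y)=[-|\cdot-x|^2]$, which satisfies \eqref{eq:drift} by \eqref{eq:pair}. This proves (ii). Note that $\bar U(\cdot,F)$ is bounded, and continuous outside $\ph(\A)$.

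\emph{Step 4: A polynomial instrument.} We claim that there are a polynomial map $I\colon\R^k\times\R^k\to\R^l$ with $I(x,0)=0$, an odd integer $q\ge1$ and a constant $c_0>0$ such that
\begin{equation}\label{eq:instrument}
-I(x,T(F)-x)^\top\bar V(x,F)\ge c_0|x-T(F)|^{q+1}\qquad(x\in\A,\ F\in\F).
\end{equation}
Let $\mathcal C$ be the closure of $\{\bar V(\cdot,F)\colon F\in\F\}$ in $C^1(\A;\R^l)$. It is convex, and it is compact by the Arzel\`a--Ascoli theorem. Every $f\in\mathcal C$ has a zero $t_f$ in the interior of $\A$, and $|f(x)|\ge|x-t_f|$ on $\A$. Consider the compact sets
\begin{align*}
\Omega&=\{\omega=(x,v,s)\colon x\in\A,\ |v|=1,\ s\in\R,\ x+sv\in\A\},\\
Z&=\{(f,\omega)\in\mathcal C\times\Omega\colon f(x+sv)=0\},
\end{align*}
and the continuous map $\Delta(f,\omega)=\int_0^1Df(x+\theta sv)\,v\diff\theta$. On $Z$ we have $f(x)=-s\Delta(f,\omega)$ and $|\Delta(f,\omega)|\ge1$. For $s\ne0$, the inequality follows from $|f(x)|\ge|s|$. For $s=0$, it follows by differentiating at the interior point $x=t_f$.

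For each $\omega$, the set $\{\Delta(f,\omega)\colon(f,\omega)\in Z\}$ is thus compact and convex, possibly empty, and it omits $0$. Some vector has a positive inner product with all its elements. Since $Z$ is compact, the same vector works for all nearby $\omega$. A partition of unity and the Stone--Weierstrass theorem give a polynomial map $G(x,v,s)$ with $G^\top\Delta\ge c_0>0$ on $Z$.

The substitution $(v,s)\mapsto(-v,-s)$ preserves $Z$ and changes the sign of $\Delta$. We may therefore replace $G$ by its odd part with respect to this substitution. Then $|\beta|+j$ is odd for every monomial $v^\beta s^j$ that occurs in $G$. Let $q$ be odd and larger than the degree of $G$. With $w=sv$ we have
\[
s^qv^\beta s^j=w^\beta\,|w|^{\,q+j-|\beta|},
\]
and the last exponent is even and positive. So $s^qG(x,v,s)=I(x,w)$ for a polynomial $I$ with $I(x,0)=0$. If $T(F)=x+sv$, the left side of \eqref{eq:instrument} equals $s^{q+1}G^\top\Delta$. This proves the claim.

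\emph{Step 5: The identification function.} Let $m$ also be at least the degree of $I$, and put
\[
W_0(x,y)=\big[I(x,\cdot-x)^\top V(x,y)\big].
\]
There is a constant $C_0>0$ with $|\bar W_0(x,F)|\le C_0|x-T(F)|$. Define
\[
W(\xi,y)=W_0(\hat x(\xi),y)+C_0\sqrt{r(\xi)}\;U(\xi,y).
\]
By the last sentence of Step 3, $\bar W(\cdot,F)$ is continuous. It vanishes at $\ph(t)$, where $t=T(F)$. Write $x=\hat x(\xi)$, $r=r(\xi)$ and $a=|x-t|$. Split $\xi-\ph(t)$ into $\ph(x)-\ph(t)$ and $\xi-\ph(x)$. Then \eqref{eq:pair}, \eqref{eq:instrument} and \eqref{eq:drift} with $z=t$ give
\begin{align*}
(\xi-\ph(t))^\top\bar W(\xi,F)&\ge c_0a^{q+1}-C_0ra+C_0\sqrt r\,(r+a^2)\\
&\ge c_0a^{q+1}+\tfrac12C_0\sqrt r\,(r+a^2).
\end{align*}
This is positive unless $a=r=0$, that is, unless $\xi=\ph(t)$. \qed

\subsubsection*{Proof of Corollary \ref{cor:smooth}}

A strict identification function forces convex level sets, and $\ph$ is injective. Taking segments for $\F$ proves one direction. For the other, we show that $T$ is regular on $\F$.

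Near any point of $T(\F)$, the submersion $T$ has a twice continuously differentiable right inverse $x\mapsto F_x$. Put $V_*(x,y)=DT(F_x)(\delta_y-F_x)$. The level set $T^{-1}(\{x\})$ is convex, so it lies in the affine space $F_x+\ker DT(F_x)$. It is open in that space, being a submanifold of the same dimension, and it is closed in $\mathcal G$. Hence it equals the intersection of that space with $\mathcal G$. In other words, $\bar V_*(x,F)=0$ if and only if $T(F)=x$.

Cover $T(\F)$ by finitely many such neighborhoods, with functions $V_1,\dots,V_J$. Choose a smooth partition of unity $\chi_0,\dots,\chi_J$ on $\R^k$ such that $\chi_0=0$ on $T(\F)$ and $\chi_j$ has compact support in the $j$th neighborhood for $j\ge1$. On a large box, $V=(\chi_0,\chi_1V_1,\dots,\chi_JV_J)$ is a strict identification function satisfying (R1) and (R3).

If (R2) fails, there is a sequence $(x_n,F_n)\to(x,F)$ with $x_n\ne T(F_n)$ and $|\bar V(x_n,F_n)|=o(|x_n-T(F_n)|)$. Then $x=T(F)$, and $\chi_j(x)>0$ for some $j\ge1$. The affine maps $\bar V_j(x_n,\cdot)$ converge to a surjective map. They therefore have zeros $F_n'$ with $|F_n'-F_n|=O(|\bar V(x_n,F_n)|)$. For large $n$ we have $F_n'\in\mathcal G$, and so $T(F_n')=x_n$. This contradicts the local Lipschitz continuity of $T$. \qed

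\subsubsection*{Proof of Theorem \ref{thm:ls}}

The $i$th summand of $R_n(z)$ equals
\[
|\xi_i-\ph(x_i)|^2-|\ph(z_i)-\ph(x_i)|^2+6(\xi_i-\ph(z_i))^\top U(\xi_i,Y_i).
\]
By \eqref{eq:drift} and the Lipschitz bound on $\ph$, its conditional expectation given $\mathcal H_{i-1}$ is at least
\[
2|x_i-z_i|^2-6C|z_i-t_i|^2\ \ge\ |x_i-t_i|^2-(6C+2)|z_i-t_i|^2.
\]
Summing over $i$ and taking expectations gives the claim. \qed

\subsubsection*{Proof of Corollary \ref{cor:rates}}

(i) The responses lie in a fixed bounded set. So there is an $\eta>0$ such that $\xi\mapsto\exp(-\eta|\xi-\tilde Y_i|^2)$ is always concave on $K$. For such losses, the exponentially weighted average of the vectors $\ph(z_i^j)$ satisfies $R_n(z^j)\le\eta^{-1}\log J$ for all $j$ and all response sequences \citep[Theorem 3.2]{CBL2006}. Now apply Theorem \ref{thm:ls}. For the last assertion, the triangle inequality and the definition of $\hat\jmath$ give $L_n(z^{\hat\jmath})\le4L_n(z^j)+6L_n(x)$ for every $j$.

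(ii) Let $\Phi(w)=(w,w^{\otimes2},\dots,w^{\otimes m})\in\R^D$, where $m\le D\le mp^m$. Then $|\Phi(w_i)|^2\le m$, and $\ph(\Theta w)=H\Phi(w)$ for a matrix $H$ with $\|H\|=O(B^m)$. Put $H_1=0$ and
\[
\xi_i=H_i\Phi(w_i),\qquad H_{i+1}=H_i-\eta\,U(\xi_i,Y_i)\Phi(w_i)^\top,\qquad\eta=B^m/\sqrt n.
\]
Expanding $\|H_{i+1}-H\|^2$ and summing gives
\[
\sum_{i=1}^n(\xi_i-\ph(\Theta w_i))^\top U(\xi_i,Y_i)\le\frac{\|H\|^2}{2\eta}+\frac{\eta m}2\sum_{i=1}^n|U(\xi_i,Y_i)|^2.
\]
Take expectations and use \eqref{eq:drift} and the triangle inequality to obtain the first bound. The $\xi_i$ can be computed from the inner products $\Phi(w_j)^\top\Phi(w_i)=\sum_{\ell=1}^m(w_j^\top w_i)^\ell$, which gives the operation count.

For the second bound, apply the Vovk--Azoury--Warmuth forecaster with features $\Phi(w_i)$ to each coordinate of $\tilde Y_i$. For responses bounded by $b$, its regret against a coefficient vector $\theta$ is at most $|\theta|^2+Db^2\log(1+nm/D)$ \citep[Theorem 11.8]{CBL2006}. Sum over the rows of $H$ and apply Theorem \ref{thm:ls}. \qed

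\subsubsection*{Proof of Theorem \ref{thm:converse}}

(i)$\Rightarrow$(ii). Let $\mu$ be a probability measure on $\A$ that is not a point mass. For a Borel probability measure $\pi$ on $\F$ with barycenter $F_\pi$, define a signed measure on $\A\times\O$ by
\[
J(\pi)=\mu\otimes F_\pi-\int\delta_{T(F)}\otimes F\diff\pi(F).
\]
Suppose that $J(\pi)=0$. Then the ideal forecast $X$ has law $\mu$ and is independent of $Y$. The conditional law of $Y$ given $X=t$ is the barycenter of a measure on the compact convex set $T^{-1}(\{t\})$, so it belongs to that set. Hence $T(F_\pi)=t$ for $\mu$-almost all $t$, which is impossible. Thus $J(\pi)\ne0$ for all $\pi$.

Let $\mathcal E$ be the space of finite sums $Q(t,y)=\sum_\beta t^\beta f_\beta(y)$ with bounded continuous $f_\beta$. It separates finite signed measures, and the range of $J$ is convex and compact in the topology induced by $\mathcal E$. By the Hahn--Banach theorem, some $Q\in\mathcal E$ satisfies
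\[
\int\bar Q(t,F)\diff\mu(t)-\bar Q(T(F),F)\ge(\operatorname{diam}\A)^2+2\qquad\text{for all }F\in\F.
\]
The functions $\bar Q(\cdot,F)$ have a common Lipschitz constant $\Lambda$, and $\Lambda e\le1+\Lambda^2e^2$ for all $e\ge0$. So for all $\mu'$ in a neighborhood of $\mu$, and for all $z$ and $F$,
\[
\int\bar Q(t,F)\diff\mu'(t)-\bar Q(z,F)\ge(\operatorname{diam}\A)^2-\Lambda^2|z-T(F)|^2.
\]
Finitely many such neighborhoods, with functions $Q_1,\dots,Q_J$, cover the compact set of measures with variance at least $\eps$. Let $m\ge2$ bound their degrees, and let $C$ be the largest of the constants $\Lambda^2$.

For $\xi=\int\ph\diff\mu\in K$, the variance of $\mu$ is a continuous function of $\xi$. If it is less than $\eps$, put $U(\xi,y)=[-|\cdot-\hat x(\xi)|^2]$. Otherwise put $U(\xi,y)=[Q_j(\cdot,y)]$ for the first $j$ such that the inequality in (ii) holds at $\xi$ for all $z$ and $F$. By \eqref{eq:pair}, such a $j$ exists, and the inequality also holds in the first case. Each $Q_j$ works on a closed set of points $\xi$, so $U$ is measurable. Extend $U$ beyond $K$ as in the first paragraph of Step 3 above.

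(ii)$\Rightarrow$(iii). The proof of Theorem \ref{thm:ls} does not use the term $r(\xi)$. It therefore applies with $6\eps n$ added, which is the last assertion of the theorem. As in Corollary \ref{cor:rates} (i), the regret against two forecasters can be bounded independently of $n$. Since $\eps$ is arbitrary, (iii) follows.

(iii)$\Rightarrow$(i). Suppose that $T(G_0)=T(G_1)=a$ and $T(G)=b\ne a$, where $G=(1-\lambda)G_0+\lambda G_1$. Let the two forecasters always report $a$ and $b$. In one scenario, $F_i=G$ for all $i$. In another, the $F_i$ are drawn independently from $\{G_0,G_1\}$ with probabilities $1-\lambda$ and $\lambda$. The rule sees data with the same law in both scenarios. The two values of $\E L_n(x)$ thus sum to at least $n|a-b|^2/2$, which contradicts (iii) for small $\eps$. \qed

\subsubsection*{Proof of Theorem \ref{thm:es}}

We use the strict identification function
\[
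V(x,y)=\Big(\alpha^{-1}\one\{y\le x_1\}-1,\ \ x_2-x_1+\alpha^{-1}(x_1-y)_+\Big)^\top.
\]
Write $t=T(F)$, $\delta=x-t$ and $u=F(x_1)/\alpha-1$. Since $\int_{-\infty}^{t_1}F(s)\diff s=\alpha(t_1-t_2)$,
\begin{equation}\label{eq:Ves}
\bar V(x,F)=(u,\ \delta_2+g)^\top,\qquad g=\int_{t_1}^{x_1}\Big(\frac{F(s)}\alpha-1\Big)\diff s\in[0,\delta_1u].
\end{equation}
Here $u>-1$, and $u$ has the sign of $\delta_1$.

\emph{Sufficiency.} Let $R$ be the supremum in \eqref{eq:es} and put $\lambda=1+|R|+|x_1|+|x_2|$. We show that $(\lambda V_1,V_2)$ is oriented, that is,
\[
\Psi:=\lambda\delta_1u+\delta_2^2+\delta_2g>0\qquad\text{for }\delta\ne0.
\]
This is clear if $\delta_2\ge0$. If $b=-\delta_2>0$, then $\Psi\ge(\lambda-b)\delta_1u+b^2$, which is positive for $b\le\lambda$. If $b>\lambda$, then $t_2>\max\{R,x_1\}$. It follows that $a=-\delta_1>0$ and $a-b<t_1-t_2\le R<\lambda$. Since $\delta_1u\le a$, we get $\Psi\ge\lambda a-b(a-b)$. This is positive both when $a\le b$ and when $a>b$.

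\emph{Necessity.} Fix $x\in\A$ and let $W$ be oriented. The functional $T$ is continuous along mixtures, so mixing a small amount of any $F\in\F$ into an element of $T^{-1}(\{x\})$ gives an element of $T^{-1}(\A)$. Hence $W(x,\cdot)$ is integrable on all of the convex class $\F$. By \eqref{eq:Ves}, the values of $\bar V(x,\cdot)$ include $(0,\delta_2)$ for all small $\delta_2$, as well as points with $u$ of either sign. So (V1) holds at $x$, and $\bar W(x,\cdot)=h\bar V(x,\cdot)$ by Lemma \ref{lem:factor}. For now we use only the weak inequality $\delta^\top h\bar V(x,F)\ge0$.

Let $t\in\A$ with $t_1>x_1$, and let $\theta\in(0,1)$ satisfy $(1-\theta)(t_1-x_1)<t_1-t_2$. Choose $F$ with $F(x_1)=\alpha(1-\theta)$ that stays close to this value until just before $t_1$, where it reaches $\alpha$. The condition on $\theta$ leaves room to choose the left tail so that $T(F)=t$. In this way $(u,g)$ comes arbitrarily close to $(-\theta,-\theta\delta_1)$. Consequently,
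\begin{equation}\label{eq:theta}
\delta^\top h\,(-\theta,\ \delta_2-\theta\delta_1)^\top\ge0.
\end{equation}
By continuity, this holds for $\theta=1$, and also for $\theta=0$ if $t$ is near $x$.

For $\theta=0$ we obtain $\delta_2(h_{12}\delta_1+h_{22}\delta_2)\ge0$ for all small $\delta$ with $\delta_1<0$. Hence $h_{12}=0$ and $h_{22}\ge0$. For $\theta=1$ and $\delta_1\uparrow0$ we obtain $-h_{21}\delta_2+h_{22}\delta_2^2\ge0$ for all small $\delta_2$. Hence $h_{21}=0$. With $a=t_1-x_1$ and $b=t_2-x_2$, inequality \eqref{eq:theta} for $\theta=1$ now reads
\[
h_{11}\ge h_{22}\,\frac{b(a-b)}a.
\]
If \eqref{eq:es} fails, we can let both $b$ and $a-b$ tend to infinity. The fraction is then at least $\frac12\min\{b,a-b\}$, so $h_{22}=0$. Thus $\delta^\top h\bar V(x,F)=0$ whenever $\delta_1=0$, and $W$ is not oriented.

Finally, let $S$ be a score as in the last sentence of the theorem. Osband's principle \citep[Theorem 3.2]{FZ2016} states that $\nabla\bar S(x,F)=h(x)\bar V(x,F)$ for some matrix function $h$, given a convex class, a surjective functional, (V1) and continuously differentiable expected scores. Monotonicity along rays gives the weak inequality used above. Therefore $h_{21}=h_{22}=0$ throughout $\A_0$, and $\bar S$ does not depend on $x_2$. This contradicts strict consistency. \qed

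\end{document}
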